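# Graph Transformers Solve Electric Flow in Base Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many layers a linear Transformer needs to solve electric flow. For Laplacians of condition number $\kappa$, Cheng, Carin and Sra constructed an $L$-layer Transformer whose error decays like $\exp(-2^L/\kappa)$. With the same input, the same width and one attention head, we obtain $2\exp(-2\cdot 3^L/\sqrt{\kappa})$. We also show that one head, given more width, attains exactly the smallest error possible with any number of heads. This holds for every spectral filter, including the resistive embedding and the heat kernel. Finally, if the answer is required only up to a scalar factor, $O(\log n)$ single-head layers solve electric flow with zero error on every connected $n$-vertex graph, whatever its resistances. With several heads, the optimal depth for error $\epsilon$ up to scale is $\log_3\min\{n,\sqrt\kappa\log(1/\epsilon)\}+O(1)$.

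## 1 Introduction

Many positional encodings for graph neural networks are functions of the graph Laplacian $\mathcal L$. Cheng, Carin and Sra [3] showed that a single-head linear Transformer can compute several of them from the incidence matrix. Their central example is electric flow, which amounts to applying the pseudoinverse $\mathcal L^\dagger$. Each of their constructions simulates a known algorithm and inherits its error. This leaves open whether those errors are limits of the architecture or only of the chosen algorithms.

This paper finds the limits of the architecture. An attention layer is cubic, so it can at most triple the degree of a polynomial in $\mathcal L$. A single head, however, multiplies all features by one common matrix, and it is not clear that this suffices to use the whole degree. We show that it does. We then show that the Transformer can go beyond fixed polynomials, by computing coefficients that depend on the input graph. When the overall scale of the answer is immaterial, this removes the dependence on both the condition number and the accuracy.

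### 1.1 Summary of Contributions

Let the nonzero eigenvalues of $\mathcal L$ lie in $[a,b]$, and let $\kappa=b/a$.

1. Lemma 1 gives a **faster electric flow solver at the same width** as Lemma 4 of [3]. Its depth is within one layer of optimal. A version for the incidence matrix stores only three copies of that matrix.
2. Lemma 2 shows that **one head implements every polynomial filter that the degree bound allows**. Theorem 3 deduces the exact optimal error for every spectral filter.
3. Lemma 5 computes $\mathcal L^\dagger$ **exactly, up to a positive scalar, in $O(\log n)$ layers**, with no assumption on the spectrum.
4. Theorem 6 gives a **matching lower bound for electric flow up to scale**.

| Task | Layers in [3] | Optimal number of layers, up to $+O(1)$ |
|---|---|---|
| $\mathcal L^\dagger$, incidence input | $O(\kappa\log\frac1\epsilon)$ | $\log_3(\sqrt\kappa\log\frac1\epsilon)$ |
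| $\mathcal L^\dagger$, Laplacian input | $\log_2(\kappa\log\frac1\epsilon)$ | $\log_3(\sqrt\kappa\log\frac1\epsilon)$ |
| $\sqrt{\mathcal L^\dagger}$ | $O(\kappa\log\frac1\epsilon)$ | $\log_3(\sqrt\kappa\log\frac1\epsilon)$ |
| $e^{-s\mathcal L}$, $sb\ge2\log\frac1\epsilon$ | $\log_3(3s^2b^2/\epsilon)$ | $\frac12\log_3(sb\log\frac1\epsilon)$ |
| $\mathcal L^\dagger$ up to scale | as for $\mathcal L^\dagger$ | $\log_3\min\{n,\sqrt\kappa\log\frac1\epsilon\}$ |

*Table 1: Depth needed for error $\epsilon$. One head attains the first four rows. The last row is attained with several heads, and within a constant factor with one.*

### 1.2 Related Work

For in-context regression, Fu et al. [5] and Giannou et al. [7] implement Newton's iteration for the matrix inverse. Vladymyrov et al. [12] prove that GD++ reaches error $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ layers. Gatmiry et al. [6] prove an $\Omega(\log\kappa)$ lower bound at constant error by rescaling one instance. The lower bound in Theorem 3 refines their argument.

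The closest recent work is [8]. It shows that the least depth at which multi-head linear attention exactly represents a degree-$D$ polynomial of the Gram matrix is $\lceil\log_3(2D+1)\rceil$. That formula is theirs, and we claim no novelty for the multi-head case of Theorem 3. Lemma 2 attains the same depth with the single head of [3], and Lemma 1 comes within one layer using a constant number of feature blocks. Section 4 concerns a problem with no fixed target polynomial, where the degree of a target gives no lower bound.

Several ingredients are classical. The scalar recurrence in Lemma 1 is a cubic analogue of the Chebyshev-accelerated Newton iteration of Pan and Schreiber [11]. Lemma 5 builds on the Faddeev–LeVerrier identities and Csanky's parallel algorithm [4]. The last step in the proof of Theorem 6 is a symmetrization in the style of Nisan and Szegedy [10].

## 2 Preliminaries and Notation

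### 2.1 Graphs

Graphs are connected, with $n\ge2$ vertices, $d$ edges and resistances $r_e>0$. The incidence matrix $B\in\mathbb R^{n\times d}$ has the column $\pm(u_i-u_j)/\sqrt{r_e}$ for the edge $e=\{i,j\}$, where $u_i$ is a standard basis vector. As in [3], the signs are arbitrary, so a Transformer must work for every choice of them.

We write $\mathcal L=BB^\top$ and $\hat I=I-\vec1\vec1^\top/n$. The matrix $f(\mathcal L)$ is only ever applied to vectors orthogonal to $\vec 1$. Our constructions work for every $d$. Optimality refers to Transformers that accept all graphs on $n$ vertices, with $B$ padded by zero columns to $d=\binom n2$.

For $0<a<b$, set
$$\kappa=\frac ba,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Then $\log(1/\rho)\ge2/\sqrt\kappa$, and $\log(1/\rho)\le3/\sqrt\kappa$ when $\kappa\ge2$. All implied constants are absolute.

### 2.2 Linear Transformer

The architecture of [3] acts on $Z_l\in\mathbb R^{h\times n}$, where $h$ is the *width*, by
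$$Z_{l+1}=Z_l+W_l^VZ_lZ_l^\top {W_l^Q}^\top W_l^KZ_l+W_l^RZ_l. \tag{1}$$
A multi-head layer has a sum of several such cubic terms.

Split $Z_l^\top=[X_1,X_2,\dots]$ into blocks of columns. For any constant block matrices $C,R,V$, one single-head layer can perform
$$A=\sum_{i,j}X_iC_{ij}X_j^\top,\qquad X_i\leftarrow\sum_jX_jR_{ji}+A\sum_jX_jV_{ji}. \tag{2}$$
Indeed, take $W^K=I$, $W^Q=C$, $W^V=V^\top$ and $W^R=R^\top-I$. We describe all constructions in the form (2), and call $A$ the *attention matrix*. The weights are *scalar* if every block of $C,R,V$ is zero or a multiple of the identity. The number of parameters is then independent of the block sizes.

## 3 Transformers as Optimal Solvers for Laplacian Problems

### 3.1 Additional Setup

We use the two inputs of [3], padded with zero columns to the required width.

* **Incidence input** (Lemmas 1–3 of [3]). Here $Z_0^\top=[B,\Psi,0]$, where the columns $\psi_1,\dots,\psi_k$ of $\Psi$ are orthogonal to $\vec1$ and have norm at most 1. The output $Y$ is the last $k$ columns of $Z_L^\top$. Its error for a target $f$ is $\max_i\|Y_i-f(\mathcal L)\psi_i\|_2$.
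* **Laplacian input** (Lemma 4 of [3]). Here $Z_0^\top=[\hat I-\delta\mathcal L,\,I,\,\delta I,\,0]$ for a fixed $\delta>0$. The output $Y$ is the last $n$ columns of $Z_L^\top$. Its error is $\|(Y-f(\mathcal L))\hat I\|_2$.

Let $K\subset(0,\infty)$ be nonempty and bounded, and let $f$ be bounded on $K$. The *error on $K$* is the supremum of the error over all inputs whose nonzero Laplacian eigenvalues lie in $K$. Electric flow is the case $f(x)=1/x$. We also define
$$E_D(f;K)=\min_{\deg p\le D}\ \sup_{x\in K}|p(x)-f(x)|,\qquad m_L=\frac{3^L-1}{2}.$$

### 3.2 Solving Electric Flow with Chebyshev Tripling

**Lemma 1 (Each layer triples the number of Chebyshev steps).** *For every $L\ge1$, there are $L$-layer single-head Transformers with scalar weights whose electric flow error on $[a,b]$ is at most*

1. *$\frac2a\rho^{3^L}\le\frac2a\exp(-2\cdot3^L/\sqrt\kappa)$, for the Laplacian input and width $3n$;*
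2. *$\frac2a\rho^{3^{L-1}}$, for the incidence input and width $3d+2k$.*

**Discussion.** Part 1 has the input and width of Lemma 4 of [3], whose bound is $\frac1a\exp(-2^L/\kappa)$. The base improves from 2 to 3, and $\kappa$ improves to $\sqrt\kappa$. The construction stores an approximate inverse together with its product with $\mathcal L$. Both are updated by the same factor, so one head is enough. The proof is in Appendix A.1.

### 3.3 Implementing Arbitrary Polynomials with One Head

**Lemma 2 (One head reaches every polynomial).** *Let $p$ be a real polynomial and $L\ge1$. There is an $L$-layer single-head Transformer with scalar weights such that, on every graph:*

1. *if $\deg p\le m_L$, it maps the incidence input to $Y=p(\mathcal L)\Psi$, with width $2^{L-1}d+2k$;*
2. *if $\deg p\le3^L$, it maps the Laplacian input to a $Y$ with $Y\hat I=p(\mathcal L)\hat I$, with width $(2^L+1)n$.*

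**Discussion.** With one head, the number of linearly independent feature blocks can at most double in a layer, while the degree has to triple. The stored blocks therefore miss most degrees. We arrange for their degrees to be the integers whose ternary digits are 0 or 1. Every nonnegative integer is a sum of two such integers, so the attention matrix, which is quadratic in the blocks, misses no degree. A factorization over the reals then splits $p$ into one attention matrix per layer. The proof is in Appendix A.2.

### 3.4 The Optimal Error

**Theorem 3 (Exact optimal error).** *Let $L\ge1$. Among $L$-layer linear Transformers with any width and any number of heads, the least error for $f$ on $K$ is $E_{m_L}(f;K)$ for the incidence input and $E_{3^L}(f;K)$ for the Laplacian input. A single head attains both values. For electric flow on $[a,b]$, they are respectively*
$$\frac12\Big(\frac1a-\frac1b\Big)\rho^{(3^L-1)/2}\qquad\text{and}\qquad\frac12\Big(\frac1a-\frac1b\Big)\rho^{3^L}.$$

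**Corollary 4 (Optimal depth).** *Let $\kappa\ge2$ and $\epsilon\le1/32$. The following hold for either input, with one head or many.*

1. *The least depth for $\mathcal L^\dagger$ with error $\epsilon/a$ on $[a,b]$ is $\log_3(\sqrt\kappa\log(1/\epsilon))+O(1)$. Lemma 1 exceeds the least depth by at most one layer.*
2. *The least depth for $\sqrt{\mathcal L^\dagger}$ with error $\epsilon/\sqrt a$ on $[a,b]$ is $\log_3(\sqrt\kappa\log(1/\epsilon))+O(1)$.*
3. *If $sb\ge2\log(1/\epsilon)$, the least depth for $e^{-s\mathcal L}$ with error $\epsilon$ on $(0,b]$ is $\frac12\log_3(sb\log(1/\epsilon))+O(1)$. For smaller $sb>0$, it is at most $\log_3\log(1/\epsilon)+O(1)$.*

**Discussion.** For the resistive embedding and the heat kernel, the dependence on accuracy drops from $\log(1/\epsilon)$ in [3] to $\log\log(1/\epsilon)$. The price is width: a filter of degree $D$ uses $O(D^{\log_32})$ blocks. Both results are proved in Appendix A.3.

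## 4 Transformers can Solve Electric Flow Exactly up to Scale

**Motivation.** The experiments of [3] score only the direction of the predicted potentials. Theorem 3 does not apply to such a criterion, because the output may then carry a scalar factor that depends on the graph.

In this section we use the incidence input with $k=n$ and $\Psi=\hat I$, which is how [3] obtains the full matrix $\mathcal L^\dagger$. Let $\tau>0$ be the product of the nonzero eigenvalues of $\mathcal L$.

**Lemma 5 (Exact electric flow up to scale).** *For each $n$ and $d$, there are Transformers of each of the following sizes that output $Y=\tau\mathcal L^\dagger$ on every connected graph, for all positive resistances:*

1. *one head, $5\lceil\log_2n\rceil+4$ layers and width $d+O(n^2)$;*
2. *$\mathrm{poly}(n)$ heads, $\lceil\log_3n\rceil+3$ layers and width $d+\mathrm{poly}(n)$.*

**Discussion.** Neither the weights nor the depth depend on $a$, $b$ or $\epsilon$. One more layer gives $\mathcal LY=\tau\hat I$, so a single division at read-out recovers $\mathcal L^\dagger$ exactly. The Transformer computes the characteristic polynomial of its input and applies the Cayley–Hamilton theorem. The proof is in Appendix B.1.

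Call a Transformer *$\epsilon$-accurate up to scale* on $[a,b]$ if, for every input with nonzero spectrum in $[a,b]$, there is a $\mu>0$ with $\|Y/\mu-\mathcal L^\dagger\|_2\le\epsilon/a$. The factor $\mu$ may depend on the input in any way.

**Theorem 6 (Optimal depth up to scale).** *Let $n\ge4$, $\kappa\ge2$ and $\epsilon\le2^{-12}$. The least depth of a multi-head linear Transformer that is $\epsilon$-accurate up to scale on $[a,b]$ is*
$$\log_3\min\{n,\ \sqrt\kappa\log(1/\epsilon)\}+O(1).$$
*The least depth with one head is within a constant factor of this.*

**Discussion.** No Transformer beats the better of Lemmas 1 and 5 by more than a constant number of layers. A one-variable argument cannot prove this, since a free scale can cancel any single eigenvalue. We instead vary $\lfloor n/2\rfloor$ eigenvalues independently. Unless the degree is $\Omega(\sqrt\kappa\log(1/\epsilon))$, the scale must shrink geometrically as more of them move to $a$. Such decay forces degree $\Omega(n)$. The proof is in Appendix B.2.

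## 5 Limitations

Our results concern expressivity in exact arithmetic. We make no claim about training, or about the numerical stability of Lemmas 2 and 5. The lower bounds use weighted complete graphs and do not cover normalization between layers. We do not know whether one head can attain the leading constant in Theorem 6, or whether the rate in part 2 of Lemma 1 is possible at width $d+2k$.

## A Proofs for Section 3

We use two classical facts; see [1, 9].

**Fact 1 (Chebyshev).** For $\gamma>1$, the best uniform error of a polynomial of degree at most $D$ for $1/(\gamma-t)$ on $[-1,1]$ is $(\gamma-\sqrt{\gamma^2-1})^D/(\gamma^2-1)$. Taking $\gamma=(b+a)/(b-a)$, for which $\gamma-\sqrt{\gamma^2-1}=\rho$, gives
$$E_D(1/x;[a,b])=\tfrac12\big(\tfrac1a-\tfrac1b\big)\rho^D .$$

**Fact 2 (Bernstein).** If $\deg p\le D$ and $|p|\le1$ on $[-1,1]$, then $|p(z)|\le|z+\sqrt{z^2-1}|^D$ for all $z\in\mathbb C$, with the branch of larger modulus. In particular $|p(z)|\le e^{D|z|}$, because $|z|+\sqrt{|z|^2+1}\le e^{|z|}$.

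### A.1 Chebyshev Tripling

**Proof of Lemma 1.** Let $T_N$ be the Chebyshev polynomial of degree $N$. Put $t(x)=(b+a-2x)/(b-a)$ and $\theta_N=T_N(t(0))=(\rho^N+\rho^{-N})/2$. Define
$$y_N(x)=1-T_N(t(x))/\theta_N,\qquad q_N(x)=y_N(x)/x .$$
Since $y_N(0)=0$, the function $q_N$ is a polynomial. Since $|t|\le1$ on $[a,b]$,
$$|q_N(x)-1/x|\le2\rho^N/x\qquad\text{for }x\in[a,b]. \tag{3}$$
We have $q_1=2/(a+b)$ and $y_1=2x/(a+b)$. Substituting $T_N=\theta_N(1-y_N)$ into $T_{3N}=4T_N^3-3T_N$ gives
$$y_{3N}=\big(\alpha_N+\beta_N\,y_N(y_N-3)\big)y_N,\qquad q_{3N}=\big(\alpha_N+\beta_N\,y_N(y_N-3)\big)q_N, \tag{4}$$
where
$$\alpha_N=\frac{12\theta_N^2-3}{4\theta_N^2-3},\qquad \beta_N=\frac{4\theta_N^2}{4\theta_N^2-3}.$$

*Laplacian input.* The symmetric matrix $\tilde{\mathcal L}=\mathcal L+\vec1\vec1^\top/(\delta n)$ is a linear combination of the input blocks. It satisfies $p(\tilde{\mathcal L})\hat I=p(\mathcal L)\hat I$ for every polynomial $p$. Consider the state
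$$[X_1,X_2,X_3]=[\,y_N(\tilde{\mathcal L}),\ I,\ q_N(\tilde{\mathcal L})\,].$$
Take $A=X_1(X_1-3X_2)^\top$, and update $X_i\leftarrow\alpha_NX_i+\beta_NAX_i$ for $i=1,3$. By (4), this replaces $N$ by $3N$. The state for $N=1$ consists of linear combinations of the input blocks, and these can be absorbed into the first layer's weights. After $L$ layers $N=3^L$, and (3) gives part 1.

*Incidence input.* Consider the state
$$[X_1,\dots,X_5]=[\,B,\ \Psi,\ q_N(\mathcal L)B,\ y_N(\mathcal L)B,\ q_N(\mathcal L)\Psi\,].$$
The first layer, with $A=BB^\top$, produces it for $N=1$. Each later layer takes
$$A=X_3(X_4-3X_1)^\top=q_N(\mathcal L)\,\mathcal L\,(y_N(\mathcal L)-3I)=y_N(\mathcal L)(y_N(\mathcal L)-3I)$$
and updates $X_i\leftarrow\alpha_NX_i+\beta_NAX_i$ for $i=3,4,5$. After $L$ layers $N=3^{L-1}$, and (3) gives part 2. ∎

### A.2 Arbitrary Polynomials

**Proof of Lemma 2.** A layer with zero weights is the identity, and polynomials of degree at most 1 need only one layer. We may therefore assume that $D=\deg p\ge2$ and that $L$ is the least depth allowed by the statement. Recall that a real polynomial is a product of real quadratics and one factor of degree at most 1.

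*Part 1, Step 1: the available attention matrices.* Let $g_0,\dots,g_{L-1}$ be any real polynomials such that
$$g_l(0)=0\ \text{ for all }l,\qquad\deg g_l=3^l\ \text{ for } l<L-1,\qquad\deg g_{L-1}\le3^{L-1}. \tag{5}$$
We claim that layer $l$ can have attention matrix $g_l(\mathcal L)$, for $l=0,\dots,L-1$.

Write $g_S=\prod_{i\in S}g_i$. Suppose that before layer $l$ we store $g_S(\mathcal L)B$ for every $S\subseteq\{0,\dots,l-1\}$. This holds for $l=0$. By (2), $A$ can be any linear combination of the polynomials $x\,g_Sg_{S'}$, evaluated at $\mathcal L$. Their degrees are
$$1+\sum_{i<l}\big(\mathbf 1[i\in S]+\mathbf 1[i\in S']\big)3^i .$$
By ternary expansion, these take every value in $\{1,\dots,3^l\}$. Hence the polynomials $x\,g_Sg_{S'}$ span all polynomials of degree at most $3^l$ that vanish at 0, and we can take $A=g_l(\mathcal L)$.

If $l<L-1$, the same layer writes each $A\,g_S(\mathcal L)B$ into an empty block, which continues the induction. In total we use $2^{L-1}$ blocks of $d$ columns.

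Now choose constants $p_0,\gamma_0,\dots,\gamma_{L-1}$, and define
$$p_{l+1}=\gamma_l+g_lp_l. \tag{6}$$
Keep $\Psi$ in its block. Layer 0 writes $\gamma_0\Psi+p_0A\Psi$ into the output block, and each layer $l\ge1$ performs $Y\leftarrow\gamma_l\Psi+AY$. The final output is $p_L(\mathcal L)\Psi$.

*Part 1, Step 2: every $p$ has the form (6).* Let $q$ be a real polynomial, and let $r\le\deg q$ be a positive odd integer. Since $r-1$ is even, $(q-q(0))/x$ has a real factor of degree $r-1$. Thus
$$q=q(0)+g\tilde q,\qquad g(0)=0,\quad\deg g=r,\quad\deg\tilde q=\deg q-r. \tag{7}$$

We have $L\ge2$ and $m_{L-1}<D\le m_L=m_{L-1}+3^{L-1}$. Let $r$ be whichever of $D-m_{L-1}$ and $D-m_{L-1}+1$ is odd. Then $r\le D$, and $r\le3^{L-1}$ because $3^{L-1}$ is odd. Applying (7) to $p_L=p$ yields $\gamma_{L-1}$, $g_{L-1}$ and $p_{L-1}$, with $\deg p_{L-1}\in\{m_{L-1}-1,m_{L-1}\}$.

For $l=L-2,\dots,1$, apply (7) to $p_{l+1}$ with $r=3^l$. This is allowed because $m_{l+1}-1\ge3^l$, and it gives $\deg p_l\in\{m_l-1,m_l\}$. Finally $\deg p_1\le1$, so $p_1=\gamma_0+xp_0$ for constants $\gamma_0,p_0$, and we take $g_0=x$. Conditions (5) hold, which proves part 1.

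*Part 2.* Now $3^{L-1}<D\le3^L$. Group the real factors of $p$ as $p=p_0g_0\cdots g_{L-1}$, with $\deg p_0=D\bmod2$ and $\deg g_l=2\cdot3^l$ for $l<L-1$. The last factor has degree $D-\deg p_0-(3^{L-1}-1)$, which is even and lies in $[0,2\cdot3^{L-1}]$.

Before layer $l$, store $g_S$ and $xg_S$, evaluated at $\tilde{\mathcal L}$, for all $S\subseteq\{0,\dots,l-1\}$. For $l=0$, these are linear combinations of the input blocks. Their pairwise products have every degree $i+2j$ with $0\le i\le2$ and $0\le j<3^l$. They therefore span all polynomials of degree at most $2\cdot3^l$.

So layer $l$ can take $A=g_l(\tilde{\mathcal L})$ and extend the store as before. The last layer instead applies $A$ to $(p_0g_0\cdots g_{L-2})(\tilde{\mathcal L})$, which is a combination of two stored blocks. We use $2^L$ stored blocks and one output block. ∎

### A.3 Optimal Error and Depth

**Proof of Theorem 3.** The upper bounds follow by applying Lemma 2 to a best approximating polynomial.

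For the lower bounds, take any $L$-layer Transformer with error $\eta$ on $K$. Each layer is cubic, so the entries of $Y$ are polynomials of degree at most $3^L$ in the entries of $Z_0$. Let $B_0$ be an incidence matrix of the complete graph with all resistances equal to $n$, so that $B_0B_0^\top=\hat I$. For every real $w\ne0$, the matrix $wB_0$ is an incidence matrix with Laplacian $w^2\hat I$. Fix a unit vector $v\perp\vec1$.

For the Laplacian input, take $\mathcal L=x\hat I$. Then $v^\top Yv$ is a polynomial in $x$ of degree at most $3^L$, and it is within $\eta$ of $f$ on $K$. Hence $\eta\ge E_{3^L}(f;K)$.

For the incidence input, take $B=wB_0$, $\psi_1=\sigma v$ and all other demands zero. Then $F(w,\sigma)=v^\top Y_1$ has total degree at most $3^L$. It satisfies $|\sigma F(w,\sigma)-f(w^2)|\le\eta$ whenever $\sigma=\pm1$ and $w^2\in K$. The average
$$\frac14\sum_{\sigma,\sigma'=\pm1}\sigma F(\sigma'w,\sigma)$$
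retains only the monomials $w^i\sigma^j$ with $i$ even and $j$ odd. For these, $i\le3^L-1$. The average therefore equals $p(w^2)$ with $\deg p\le m_L$, and $|p-f|\le\eta$ on $K$. Hence $\eta\ge E_{m_L}(f;K)$. Fact 1 gives the values for electric flow. ∎

**Proof of Corollary 4.** By Theorem 3, the least depth is $\log_3(D+1)+O(1)$, where $D$ is the least degree that achieves the required error.

*Part 1.* Fact 1 gives $D=\Theta(\sqrt\kappa\log(1/\epsilon))$. Suppose that some $L$-layer Transformer has error at most $\epsilon/a$. For the incidence input, Theorem 3 gives $\rho^{m_L}\le4\epsilon$. Lemma 1 with $L+1$ layers then has error at most $2(4\epsilon)^2/a\le\epsilon/a$. For the Laplacian input, $\rho^{3^L}\le4\epsilon$, and the corresponding error is at most $2(4\epsilon)^3/a\le\epsilon/a$.

*Part 2.* If $p$ is within $\epsilon/\sqrt a$ of $x^{-1/2}$, then $p^2$ is within $3\epsilon/a$ of $1/x$. Fact 1 gives $\rho^{2D}\le12\epsilon$, so $D=\Omega(\sqrt\kappa\log(1/\epsilon))$.

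Conversely, $x^{-1/2}=\frac2\pi\int_0^\infty(x+u^2)^{-1}\,du$. Replace the integrand by $q_N(x+u^2)$, with $q_N$ built for the interval $[a+u^2,b+u^2]$. That interval has condition number at most $\kappa$, so by (3) the relative error is at most $2\rho^N$. The new integral converges on $[a,b]$ to a polynomial of degree less than $N$ with the same relative error bound. Hence $D=O(\sqrt\kappa\log(1/\epsilon))$.

*Part 3.* By [2, Theorem 1.2], for $\beta\ge2\log(1/\epsilon)$ the least degree that approximates $e^{-x}$ within $\epsilon$ on $[0,\beta]$ is $\Theta(\sqrt{\beta\log(1/\epsilon)})$. Take $\beta=sb$. For smaller $sb$, use the polynomial for $\beta=2\log(1/\epsilon)$. ∎

## B Proofs for Section 4

### B.1 Exact Constructions

**Proof of Lemma 5.** Let $\nu=n-1$, and fix an orthonormal basis $e_1,\dots,e_\nu$ of $\vec1^\perp$. We regard a matrix $X=\hat IX\hat I$ as an operator on this space, whose identity is $\hat I$. On this space, write $\det(\hat I-t\mathcal L)=\sum_{j=0}^\nu c_jt^j$ and $\pi_j=\operatorname{tr}\mathcal L^j$. As formal power series,
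$$\sum_jc_jt^j=\exp\Big(-\sum_{j\ge1}\pi_jt^j/j\Big). \tag{8}$$
Let $\Gamma_j=\sum_{i=0}^jc_i\mathcal L^{j-i}$. The Cayley–Hamilton theorem and $c_\nu=(-1)^\nu\tau$ give
$$\tau\mathcal L^\dagger=(-1)^{\nu-1}\Gamma_{\nu-1}. \tag{9}$$
In both constructions, the first layer writes $\mathcal L=(BB^\top)\hat I$ into a block, and the block $\hat I$ is kept throughout.

*Part 1.* Let $\ell=\lceil\log_2n\rceil$. In (2), the attention matrix can be any stored block $X=X\hat I^\top$, or any constant operator $\hat IC\hat I^\top$. This gives two routines of $\ell$ layers each.

* **Powers.** If $X^0,\dots,X^{2^i}$ are stored, a layer with $A=X^{2^i}$ extends the list to $X^{2^{i+1}}$. So $\ell$ layers produce $X^0,\dots,X^n$ from $X$.
* **Diagonal sums.** Let $U=\sum_{i<\nu}e_ie_{i+1}^\top$, so that $U^\nu=0$, and let $\Sigma(X)=\sum_{j\ge0}(U^j)^\top XU^j$. The updates $X\leftarrow X+(U^{2^i})^\top XU^{2^i}$, for $i=0,\dots,\ell-1$, turn $X$ into $\Sigma(X)$. The attention matrices are constant, so any number of blocks can be processed at once.

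Directly from the definition,
$$e_\nu^\top\Sigma(X)e_\nu=\operatorname{tr}X,\qquad\Sigma(e_1e_{j+1}^\top)=U^j .$$
After the first layer we proceed as follows, writing results into fresh blocks.

1. Compute $\mathcal L^j$, and then $\Sigma(\mathcal L^j)$, for all $j<\nu$. This takes $2\ell$ layers.
2. With $A=e_1e_\nu^\top$, form
$$-\sum_{j=1}^{\nu-1}\tfrac1jA\,\Sigma(\mathcal L^j)\,e_\nu e_{j+1}^\top=-\sum_{j=1}^{\nu-1}\tfrac{\pi_j}je_1e_{j+1}^\top .$$
Apply $\Sigma$ to obtain $H=-\sum_{j=1}^{\nu-1}\pi_jU^j/j$. This takes $1+\ell$ layers.
3. Compute the powers of $H$ in $\ell$ layers. Since $H^\nu=0$, the matrix $\exp H$ is a fixed linear combination of these blocks. By (8), $\exp H=\sum_{j<\nu}c_jU^j$.
4. With $A=e_1e_1^\top$, form $A(\exp H)e_{j+1}e_1^\top=c_je_1e_1^\top$ for every $j<\nu$. Apply $\Sigma$ to obtain the blocks $c_j\hat I$. This takes $1+\ell$ layers.
5. In one layer, take $A=(-1)^{\nu-1}\sum_{j<\nu}\mathcal L^{\nu-1-j}(c_j\hat I)^\top$ and output $A\hat I$.

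By (9), the output is $\tau\mathcal L^\dagger$. We used $5\ell+4$ layers and $O(n)$ blocks of $n$ columns.

*Part 2.* Differentiating (8) gives $jc_j=-\operatorname{tr}(\mathcal L\Gamma_{j-1})$. Thus $\Gamma_0=\hat I$ and $\Gamma_j=\Lambda_j(\Gamma_{j-1})$, where
$$\Lambda_j(X)=\mathcal LX-\tfrac1j\operatorname{tr}(\mathcal LX)\hat I .$$
Each $\Lambda_j$ is a linear map, given by a $\nu^2\times\nu^2$ matrix whose entries are linear in the numbers $e_i^\top\mathcal Le_{i'}$.

Let $u,v,w$ be fixed linear combinations of the columns of $Z_l^\top$. A head with $A=wv^\top$ can add $\langle u,v\rangle w$ to any column. The vectors $e_i$ are such combinations, because $\hat I$ is stored.

Represent a scalar $y$ by the column $ye_1$. The second layer stores all the scalars $\langle\mathcal Le_{i'},e_i\rangle$ in this way. Since $\langle ye_1,y'e_1\rangle\,y''e_1=yy'y''e_1$, a layer with polynomially many heads can multiply stored matrices in groups of three. After padding with identity matrices, $\lceil\log_3n\rceil$ layers compute $\Lambda_{\nu-1}\cdots\Lambda_1$.

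The entries of $\Gamma_{\nu-1}$ are fixed linear combinations of the entries of this product. A last layer assembles the matrix (9), using $\langle ye_1,e_1\rangle e_i=ye_i$. ∎

### B.2 Lower Bound up to Scale

**Proof of Theorem 6.** The upper bounds follow from Lemma 5 and from part 2 of Lemma 1, whose output $q_N(\mathcal L)\hat I$ satisfies the error bound in spectral norm by (3).

For the lower bound, take an $L$-layer Transformer, $L\ge1$, that is $\epsilon$-accurate up to scale. Set
$$D=m_L,\qquad m=\lfloor n/2\rfloor,\qquad\Delta=D/\sqrt\kappa,\qquad r=\lceil16\Delta\rceil .$$
Then $1\le r\le16D$, $\rho^{-D}\le e^{3\Delta}$ and $e^{11\Delta}\le2^r$.

If $\epsilon>16^{-r-1}$, then $16\Delta+2>\log_{16}(1/\epsilon)\ge3$. This gives $D\ge\sqrt\kappa\log_{16}(1/\epsilon)/48$, as required. From now on assume $\epsilon\le16^{-r-1}$. We will show that $D\ge m/45$.

*Step 1: graphs with $m$ independent eigenvalues.* For $x\in[a,b]^m$, take the complete graph with conductance (inverse resistance) $a/n$ on every edge. Add $(x_i-a)/2$ to the conductance of the edge $\{2i-1,2i\}$, for each $i\le m$. With $v_i=(u_{2i-1}-u_{2i})/\sqrt2$, the Laplacian is
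$$\mathcal L=a\hat I+\sum_{i=1}^m(x_i-a)v_iv_i^\top .$$
Let $v_0$ be a unit vector orthogonal to $\vec1,v_1,\dots,v_m$. Then $\mathcal Lv_0=av_0$ and $\mathcal Lv_i=x_iv_i$.

The input is affine in real numbers $w_1,\dots,w_m$ of arbitrary sign, with $w_i^2=a/n+(x_i-a)/2$. Let $\bar Y$ and $\bar\mu$ be the averages of $Y$ and $\mu$ over the $2^m$ choices of signs. The polynomial $\bar Y$ is even in each $w_i$ and has degree at most $3^L$. It is therefore a polynomial in $x$ of degree at most $D$. By the triangle inequality, $\|\bar Y-\bar\mu\mathcal L^\dagger\|_2\le\bar\mu\epsilon/a$.

Put $Q=a\,v_0^\top\bar Yv_0$ and $P_i=v_i^\top\bar Yv_i$. Then $|Q-\bar\mu|\le\epsilon\bar\mu$ and $|P_i-\bar\mu/x_i|\le\epsilon\bar\mu/a$. Hence these polynomials of degree at most $D$ satisfy
$$Q>0,\qquad|P_i-Q/x_i|\le4\epsilon Q/a\qquad\text{on }[a,b]^m. \tag{10}$$

*Step 2: $Q$ decays as coordinates move to $a$.* Let $M_j$ be the maximum of $Q$ over the points of $[a,b]^m$ that have at least $j$ coordinates equal to $a$. We claim that
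$$M_{j+r}\le2^{-r}M_j\qquad\text{for }0\le j\le m-r. \tag{11}$$

We first record a consequence of Fact 2. A polynomial of degree at most $D$ that is bounded by 1 in absolute value on a cube $[a,b]^q$ is bounded by $\rho^{-D}\le e^{3\Delta}$ on $[0,b]^q$. To see this, restrict it to lines through the centre of the first cube. The second cube lies inside the dilation of the first about its centre by $(b+a)/(b-a)$.

Take a point attaining $M_{j+r}$, and choose $r$ of its coordinates that equal $a$. Let $F(y_1,\dots,y_r)$ be $Q$ as a function of these coordinates, with the others fixed. Then $F(a,\dots,a)=M_{j+r}$, and $0<F\le M_j$ on $[a,b]^r$.

Fix $i$, and fix the other $y$-coordinates in $[a,b]$. As a function of $y_i$, the quotient $F/y_i$ equals $(F|_{y_i=0})/y_i$ plus a polynomial of degree less than $D$. By (10), $(F|_{y_i=0})/y_i$ is thus within $4\epsilon M_j/a$ of a polynomial of degree at most $D$ on $[a,b]$. Fact 1 and $\kappa\ge2$ give $E_D(1/x;[a,b])\ge\rho^D/(4a)$, so
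$$\big|F|_{y_i=0}\big|\le16\epsilon e^{3\Delta}M_j .$$
Extending both bounds to the larger cube, we obtain on $[0,b]^r$
$$|F|\le e^{3\Delta}M_j,\qquad\big|F|_{y_i=0}\big|\le16\epsilon e^{6\Delta}M_j. \tag{12}$$

Now define
$$G=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{|J|}\,F|_{y_J=0},$$
where $y_J=0$ means that $y_i=0$ for all $i\in J$. By inclusion–exclusion, $G$ consists of the monomials of $F$ that are divisible by $y_1\cdots y_r$. By (12), on $[0,b]^r$,
$$|G|\le2^re^{3\Delta}M_j,\qquad|F-G|\le2^r\cdot16\epsilon e^{6\Delta}M_j\le4^{-r}M_j .$$

The polynomial $\varphi(z)=G(bz^2,\dots,bz^2)$ has degree at most $2D$, is divisible by $z^{2r}$, and is bounded by $2^re^{3\Delta}M_j$ on $[-1,1]$. By Fact 2, $|\varphi|\le2^re^{11\Delta}M_j\le4^rM_j$ on the circle $|z|=4/\sqrt\kappa$. The maximum principle for $\varphi(z)/z^{2r}$ gives
$$|G(a,\dots,a)|=|\varphi(1/\sqrt\kappa)|\le16^{-r}\cdot4^rM_j=4^{-r}M_j .$$
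Hence $M_{j+r}=F(a,\dots,a)\le2\cdot4^{-r}M_j\le2^{-r}M_j$, which proves (11).

*Step 3: the decay forces degree $\Omega(m)$.* The sequence $M_j$ is nonincreasing, so (11) gives $M_j\le2^{r-j}M_0$ for all $0\le j\le m$.

Start from a point attaining $M_0$, and replace each coordinate by $a$ independently with probability $t$. Let $g(t)$ be the expected value of $Q$ at the resulting point. Each monomial of $Q$ involves at most $D$ coordinates, so $g$ is a polynomial of degree at most $D$. Also $g(0)=M_0>0$. The number of replaced coordinates is binomial, so for $t\in[\frac12,1]$,
$$0<g(t)\le2^rM_0\,(1-t/2)^m\le2^r(3/4)^mM_0 .$$
The map $t\mapsto4t-3$ sends $[\frac12,1]$ to $[-1,1]$ and sends $0$ to $-3$. Since $3+\sqrt8<6$, Fact 2 yields
$$1\le6^D\,2^r\,(3/4)^m .$$
With $r\le16D$, this gives $D\ge m/45$.

In both cases $3^L>D=\Omega(\min\{n,\sqrt\kappa\log(1/\epsilon)\})$. Taking logarithms completes the proof. ∎
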